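# The cost of two cuts and of the metric projection in hybrid iterative schemes: sharp exponents in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Agarwal simplified a hybrid scheme for countably many maximal monotone operators and weakly relatively non-expansive mappings by replacing its countably many cuts with two cuts formed from averages. We determine the cost of this averaging, and of their use of the metric projection, in $L^p[0,1]$, $1<p<\infty$. Take exact computations, zero relaxation parameters, unit resolvent parameters and constant weights. On bounded data, the worst-case number of steps needed to bring finitely many prescribed residuals below $\varepsilon$ is then of exact order $\varepsilon^{-\mathsf e}$. With countably many cuts and the generalized projection, $\mathsf e=\max\{2,p\}$. Averaging multiplies $\mathsf e$ by $\max\{2,p/(p-1)\}$, and the metric projection multiplies it by $\max\{p/2,2/p\}$. For varying weights $a_{n,i}$, the exact two-cut scheme solves every consistent problem in $L^p$ if and only if $\sum_n a_{n,i}^{\max\{p,2/(p-1)\}}=\infty$ for each $i$. Over all uniformly convex and uniformly smooth spaces, the exact condition is $\limsup_n a_{n,i}>0$ for each $i$. This hypothesis is missing from the published convergence theorems.

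**Keywords:** Hybrid scheme; Lyapunov functional; Metric projection; Maximal monotone operator; Lower bound

## 1 Introduction

In what follows, $X$ is a real uniformly convex and uniformly smooth Banach space, $J:X\to X^*$ is its normalized duality mapping, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a non-empty closed convex set $K$, the metric projection $P_Kx$ minimizes $\|v-x\|$ over $v\in K$, and the generalized projection $\Pi_Kx$ minimizes $\phi(v,x)$. A mapping $B:X\to X$ with $\operatorname{Fix}(B)\ne\emptyset$ is *weakly relatively non-expansive* if

1. $\phi(v,Bx)\le\phi(v,x)$ for $v\in\operatorname{Fix}(B)$ and $x\in X$;
2. $v_n\to v$ and $v_n-Bv_n\to0$ imply $Bv=v$.

Given maximal monotone operators $A_i$ and weakly relatively non-expansive mappings $B_i$, $i\in\mathbb N$, one seeks a point of
$$F=\bigcap_i A_i^{-1}0\cap\bigcap_i\operatorname{Fix}(B_i).$$

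The shrinking projection method of Takahashi, Takeuchi and Kubota [3] projects a starting point onto decreasing sets that contain the solutions. Kimura and Takahashi [4] showed that in Banach spaces one may use $P$ even when the sets are defined through $\phi$. Kimura studied this freedom of choice in [5] and allowed non-summable projection errors in [6].

For the problem above, Wei and Agarwal [2] proposed a scheme whose exact, unrelaxed form is
$$\begin{cases}
u_{n,i}=(J+r_{n,i}A_i)^{-1}Jx_n,\qquad U_1=X,\\
U_{n+1}=\{v\in U_n:\langle u_{n,i}-v,Jx_n-Ju_{n,i}\rangle\ge0,\\
\qquad\qquad \phi(v,B_iu_{n,i})\le\phi(v,u_{n,i})\text{ for all }i\},\\
x_{n+1}=P_{U_{n+1}}x_1 .
\end{cases}\tag{1.1}$$
In [1] they reduced the number of new cuts in each step to two:
$$\begin{cases}
w_n=x_n+e_n,\qquad u_{n,i}=(J+r_{n,i}A_i)^{-1}Jw_n,\qquad U_1=X,\\
y_n=J^{-1}[\alpha_nJx_n+(1-\alpha_n)\sum_i a_{n,i}Ju_{n,i}],\\
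z_n=J^{-1}[\beta_nJx_n+(1-\beta_n)\sum_i b_iJB_iy_n],\\
U_{n+1}=\{v\in U_n:\phi(v,y_n)\le\alpha_n\phi(v,x_n)+(1-\alpha_n)\phi(v,w_n),\\
\qquad\qquad\phi(v,z_n)\le\beta_n\phi(v,x_n)+(1-\beta_n)\phi(v,y_n)\},\\
x_{n+1}\in\{v\in U_{n+1}:\|v-x_1\|^2\le\|P_{U_{n+1}}x_1-x_1\|^2+\lambda_{n+1}\}.
\end{cases}\tag{1.2}$$
By the *$P$-form* of a scheme we mean (1.1) itself, or (1.2) with $\alpha_n=\beta_n=\lambda_n=0$ and $e_n=0$. The *$\Pi$-form* is the same with $x_{n+1}=\Pi_{U_{n+1}}x_1$.

We consider three questions.

1. Which scheme needs fewer steps? The comparison is raised in [1] and left undecided in its Remark 3.14.
2. Is anything lost by using $P$ in place of $\Pi$?
3. How small may the weights $a_{n,i}$ be?

Theorem 3.1 answers the first two for the worst case of the $P$- and $\Pi$-forms in $L^p$, with constant weights and $r_{n,i}=1$. Theorems 3.2 and 3.3 answer the third and show that the theorems of [1] need an additional hypothesis. The works above prove convergence, and we know of no earlier matching bounds for these schemes.

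Our examples use a new direction in each step, as is customary in complexity lower bounds [13]. The specific idea is that the cuts measure a small oscillation from the origin, whereas $P$ measures it from $x_1$. In $L^p$ these two measurements can have different orders. The examples use one specially constructed continuous mapping $B_i\equiv B$, and we claim no lower bound for the subclass $B_i=I$.

## 2 Preliminaries

For $1<p<\infty$ put
$$q=\max\{2,p\},\qquad s=\min\{2,p\}.$$
A prime denotes the conjugate exponent. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

The mappings $J$ and $J^{-1}$ are uniformly continuous on bounded sets, the function $f\mapsto\phi(v,J^{-1}f)$ is convex, and
$$\phi(v,y)=\phi(v,x)+\phi(x,y)+2\langle v-x,Jx-Jy\rangle.\tag{2.1}$$
Maximal monotone operators have closed graphs. Continuous monotone mappings on $X$ and subdifferentials of continuous convex functions are maximal monotone [14].

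**Lemma 2.1** ([7]) *Let $K$ be closed and convex and $x_0\in K$. Then $x_0=P_Kx$ if and only if $\langle v-x_0,J(x_0-x)\rangle\ge0$ for all $v\in K$, and $x_0=\Pi_Kx$ if and only if $\langle v-x_0,Jx_0-Jx\rangle\ge0$ for all $v\in K$. The mapping $\Pi_K$ is continuous.*

It follows that, for $v\in K$,
$$\begin{aligned}\phi(v-x,P_Kx-x)&\le\|v-x\|^2-\|P_Kx-x\|^2,\\ \phi(v,\Pi_Kx)&\le\phi(v,x)-\phi(\Pi_Kx,x).\end{aligned}\tag{2.2}$$

**Lemma 2.2** ([8]) *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

**Lemma 2.3** ([7, 9]) *On a ball about the origin of $L^p$, with constants depending only on $p$ and the radius,*
$$\|x-y\|^q\lesssim\phi(x,y)\lesssim\|x-y\|^s,\qquad\|Jx-Jy\|^{s'}\lesssim\phi(x,y).$$

The next lemma lets us prescribe the cuts made by a single mapping.

**Lemma 2.4** *Let $W_2,W_3,\dots$ be finitely or countably many closed half-spaces with intersection $K\neq\emptyset$. Let $y_n\notin W_{n+1}$ be distinct points which, in the infinite case, converge to some $\omega\in K$. Then there is a continuous weakly relatively non-expansive mapping $B$ with $\operatorname{Fix}(B)=K$ and*
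$$\{v:\phi(v,By_n)\le\phi(v,y_n)\}=W_{n+1}\quad\text{for all }n.$$

*Proof* Write $W_{n+1}=\{v:\langle v,f_n\rangle\ge c_n\}$. For $y\notin W_{n+1}$, the quotient $(\|Jy+tf_n\|^2-\|y\|^2)/(2t)$ increases strictly on $(0,\infty)$ from $\langle y,f_n\rangle<c_n$ to $\infty$. It therefore equals $c_n$ at a unique $t>0$, which depends continuously on $y$. The point $R_ny=J^{-1}(Jy+tf_n)\neq y$ satisfies
$$\phi(v,R_ny)-\phi(v,y)=2t\,(c_n-\langle v,f_n\rangle).$$

Choose disjoint closed balls about the $y_n$, the $n$th missing $W_{n+1}$, with radii tending to zero in the infinite case. Let $\kappa_n:X\to[0,1]$ be continuous and supported in the $n$th ball, with $\kappa_n(y_n)=1$. Define
$$JBy=J\Pi_Ky+\sum_n\kappa_n(y)(JR_ny-J\Pi_Ky).$$
Then $By_n=R_ny_n$, and $B$ fixes $K$. By convexity, $\phi(v,By)\le\phi(v,y)$ for $v\in K$. If $y\notin K$, then either $By=R_ny\ne y$ for some $n$, or this inequality is strict by (2.2). Hence $\operatorname{Fix}(B)=K$.

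The sum is locally finite away from $\omega$, so $B$ is continuous there. Continuity at $\omega$ follows from $\phi(\omega,By)\le\phi(\omega,y)$ and Lemma 2.2. Continuity gives property 2 of the definition. □

We identify $L^p[0,1]$ isometrically with $L^p(\Omega)$, where $\Omega$ is the disjoint union of four unit intervals $E,G,H,Q$. Let $g$ and $h$ be Rademacher functions on $G$ and $H$, and let $\xi_1,\xi_2,\dots$ be the Rademacher functions on $Q$, all extended by zero. A function is of *type $n$* if it has the form
$$v=\bar v+v_Gg+v_Hh+v_Q\xi_n,$$
where $v_G,v_H,v_Q\in\mathbb R$ and $\bar v$ is constant on each of the four intervals. Put
$$d(t)=t1_E+1_G+1_Q\quad(p\ge2),\qquad d(t)=t1_E+1_H\quad(p<2).$$

**Lemma 2.5** *There is $c_0\in(0,1/2]$ with the following property. Let $w=d(t)+\sigma\xi_n$, with $t\in[1,2]$ and $0\le\sigma\le c_0$. Then $Jw=f+\theta\xi_n$, where $f$ is constant on each interval and $\theta\asymp\sigma^{s-1}$. For $|\eta|,|\delta|\le c_0$ and $\mu\in[0,1]$, the point*
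$$y=J^{-1}(Jw-\mu\theta\xi_n+\eta g+\delta h)$$
*is of type $n$, and*

1. $\eta y_G\asymp|\eta|^{s'}$, $\ \delta y_H\asymp|\delta|^{q'}$, $\ y_Q\asymp(1-\mu)^{s'-1}\sigma$;
2. $\|\bar y-d(t)\|\lesssim|\eta|^{s'}+|\delta|^{q'}+\sigma^s$;
3. $\|y\|^{p'}-\|w\|^{p'}\le C(|\eta|^{s'}+|\delta|^{q'})-c\mu\sigma^s$.

*All constants are positive and depend only on $p$.*

*Proof* The formula $Jw=\|w\|^{2-p}|w|^{p-2}w$ gives the first assertion. It also shows that $f\asymp1$ on the support of $d(t)$ and $f=0$ elsewhere.

Recall that $J^{-1}\varphi=\|\varphi\|^{2-p'}|\varphi|^{p'-2}\varphi$. Add to $f$, on one interval, a Rademacher function with small coefficient $\zeta$. This increases $\|\varphi\|^{p'}$ by an even convex function $\Psi(\zeta)$. There are two cases.

- If $f=0$ on the interval, then $\Psi(\zeta)=|\zeta|^{p'}$. There $|\varphi|^{p'-2}\varphi$ has mean zero and Rademacher coefficient $|\zeta|^{p'-2}\zeta$.
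- If $f\asymp1$ on the interval, Taylor's formula gives $\Psi(\zeta)\asymp\zeta^2$. The mean of $|\varphi|^{p'-2}\varphi$ changes by $O(\zeta^2)$, and its Rademacher coefficient has the sign and order of $\zeta$.

For both $p\ge2$ and $p<2$, the exponent of $\Psi$ is thus $s'$ on $G$ and $Q$, and $q'$ on $H$. The factor $\|\varphi\|^{2-p'}\asymp1$ changes by at most a constant times the sum of the three increments. Since $\theta^{s'}\asymp\sigma^s$, we obtain (1), and we obtain (2) by comparing both $\bar y$ and $\bar w=d(t)$ with $J^{-1}f$. Finally, (3) follows from $\Psi((1-\mu)\theta)\le(1-\mu)\Psi(\theta)$. □

## 3 Main results

We work under the following conditions, which are those of [1, Theorem 3.1] except that $\lambda_n=0$ is allowed.

- $(C_1)$ Each $A_i:X\to2^{X^*}$ is maximal monotone, each $B_i$ is weakly relatively non-expansive, and $F\ne\emptyset$.
- $(C_2)$ $\inf_nr_{n,i}>0$, $\ a_{n,i},b_i\in(0,1)$, and $\sum_ia_{n,i}=\sum_ib_i=1$.
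- $(C_3)$ $\alpha_n,\beta_n,\lambda_n\ge0$, $\ \sup_n\alpha_n<1$, $\ \sup_n\beta_n<1$, $\ \lambda_n\to0$, and $e_n\to0$.

A *run* is a sequence generated by one of the schemes from data satisfying these conditions. For the $P$- and $\Pi$-forms, define the residuals
$$\rho_{n,i}=\|x_n-u_{n,i}\|+\begin{cases}\|u_{n,i}-B_iu_{n,i}\|&\text{for (1.1)},\\ \|y_n-B_iy_n\|&\text{for (1.2)}.\end{cases}$$

**Theorem 3.1** *Let $X=L^p[0,1]$ and $r_{n,i}=1$. Fix weights $a_{n,i}=a_i$ and $b_i$, and an index $i_0$. For the $P$- or $\Pi$-form of either scheme, let $\mathcal N(\varepsilon)$ be the supremum of*
$$\min\{n:\rho_{n,i}<\varepsilon\text{ for all }i\le i_0\}$$
*over all problems in which $\|x_1\|\le1$ and $F$ meets the closed unit ball. Then $\mathcal N(\varepsilon)\asymp\varepsilon^{-\mathsf e}$ as $\varepsilon\to0$, with $\mathsf e$ as in Table 1.*

**Table 1** The exponent $\mathsf e$

| Scheme | Form | $\mathsf e$ | $1<p\le2$ | $p\ge2$ |
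|---|---|---|---|---|
| (1.1) | $\Pi$ | $q$ | $2$ | $p$ |
| (1.1) | $P$ | $q\cdot(q/s)$ | $4/p$ | $p^2/2$ |
| (1.2) | $\Pi$ | $q\cdot s'$ | $2p/(p-1)$ | $2p$ |
| (1.2) | $P$ | $q\cdot s'\cdot(q/s)$ | $4/(p-1)$ | $p^2$ |

*Proof* Put $m=q/s$ when the metric projection is used, and $m=1$ in the $\Pi$-form. We must show that $\mathsf e=qm$ for (1.1) and $\mathsf e=qs'm$ for (1.2). For later use, Steps 1 and 2 treat arbitrary runs, and Step 4 is also more general than needed here.

**Step 1.** *Every run converges.*

Let $\hat x\in F$. Monotonicity gives $\langle u_{n,i}-\hat x,Jw_n-Ju_{n,i}\rangle\ge0$, where $w_n=x_n$ in (1.1). By (2.1), $\phi(\hat x,u_{n,i})\le\phi(\hat x,w_n)$. Together with convexity, this shows that $F\subset U_n$. Each cut is an affine inequality in $v$, so $U_n$ is closed and convex.

Let $\pi_n$ be the relevant projection of $x_1$ onto $U_n$. Put $D_n=\|\pi_n-x_1\|^2$ in the metric case and $D_n=\phi(\pi_n,x_1)$ in the $\Pi$-form. The sequence $D_n$ is non-decreasing and bounded. In the metric case, (2.2) gives, for $j\ge n$,
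$$\phi(\pi_j-x_1,\pi_n-x_1)\le D_j-D_n,\qquad\phi(x_n-x_1,\pi_n-x_1)\le\lambda_n.$$
In the $\Pi$-form it gives $\phi(\pi_j,\pi_n)\le D_j-D_n$. By Lemma 2.2, the sequences $\pi_n$, $x_n$ and $w_n$ have a common limit $\omega$. If $\omega\in F$, then $\omega$ is the corresponding projection of $x_1$ onto $F$, because $F\subset U_n$.

Put $\Delta_n=\max\{\phi(\pi_{n+1},x_n),\phi(\pi_{n+1},w_n)\}$, so that $\Delta_n\to0$. In $L^p$, Lemma 2.3 and the inequalities above yield
$$\Delta_n^m\lesssim D_{n+1}-D_n+\lambda_n+\|e_n\|^q.\tag{3.1}$$
The bounds on $\phi(\hat x,\cdot)$ keep all points computed in a run inside one ball. Under the hypotheses of the theorem its radius is an absolute constant. Hence $\sum_n\Delta_n^m\lesssim1$ uniformly over the problems considered.

**Step 2.** *The upper bounds.*

For (1.1), the inclusion $x_{n+1}\in U_{n+1}$ and (2.1) give
$$\phi(x_{n+1},B_iu_{n,i})\le\phi(x_{n+1},u_{n,i})\le\phi(x_{n+1},x_n)=\Delta_n.$$
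Thus $\rho_{n,i}^q\lesssim\Delta_n$, and $\sum_n\rho_{n,i}^{qm}\lesssim1$.

For (1.2), in any $X$, put
$$S_n=\sum_ia_{n,i}\phi(w_n,u_{n,i})+\sum_ib_i\phi(y_n,B_iy_n).$$
By (2.1), the inequality $\phi(\hat x,u)\le\phi(\hat x,w)$ is equivalent to $\phi(w,u)\le2\langle w-\hat x,Jw-Ju\rangle$. Averaging it gives
$$S_n\lesssim\|\alpha_nJx_n+(1-\alpha_n)Jw_n-Jy_n\|+\|\beta_nJx_n+(1-\beta_n)Jy_n-Jz_n\|.$$
Since $\pi_{n+1}\in U_{n+1}$, we have $\phi(\pi_{n+1},v)\le\Delta_n$ for $v=x_n,w_n,y_n,z_n$. Lemmas 2.2 and 2.3 now give
$$y_n\to\omega,\qquad S_n\to0,\qquad\text{and in }L^p:\quad S_n^{s'}\lesssim\Delta_n.\tag{3.2}$$
Under the hypotheses of the theorem, $\rho_{n,i}^q\lesssim S_n$ for $i\le i_0$, so $\sum_n\rho_{n,i}^{qs'm}\lesssim1$. Both upper bounds follow by counting the terms with $\rho_{n,i}\ge\varepsilon$.

**Step 3.** *The starting point for the lower bounds.*

Set $x_1=d(T)+g$ if $p\ge2$, and $x_1=d(T)+g+1_Q$ if $p<2$. For $v=d(t)+\sigma\xi_n$, with $t\in[1,2]$ and $0\le\sigma\le c_0$, define
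$$\ell(v)=J(v-x_1)\ \text{ in the metric case},\qquad\ell(v)=Jv-Jx_1\ \text{ in the }\Pi\text{-form}.$$
For a sufficiently large fixed $T=T(p)$, the functional $\ell=\ell(v)$ is of type $n$ and
$$\begin{gathered}\|\ell\|\lesssim1,\qquad\langle1_E,\ell\rangle\le-1,\qquad-\ell_G\asymp1,\qquad\ell_H=0,\\ 0\le\sigma\ell_Q\le\Gamma(\sigma):=C\sigma^{sm},\end{gathered}\tag{3.3}$$
with $\ell_Q=0$ when $\sigma=0$.

Indeed, $\langle1_E,\ell\rangle/T\to-1$ uniformly as $T\to\infty$, and the assertions on $G$ and $H$ follow from the formula for $J$. On $Q$, the function $v-x_1$ equals $\sigma\xi_n$ if $p\ge2$, and $-1+\sigma\xi_n$ if $p<2$. So $\sigma\ell_Q\asymp\sigma^q$ in the metric case. In the $\Pi$-form, $\sigma\ell_Q=\sigma\theta\asymp\sigma^s$.

Fix an upper bound $T_1=T_1(p)$ for $|\ell_G|$, and put $\hat x=d(-T_1)+g$. This point will belong to $F$. Replacing $x_1$, $A_i$, $B_i$ by $x_1/R$, $R^{-1}A_i(R\,\cdot)$, $R^{-1}B_i(R\,\cdot)$ divides a $P$- or $\Pi$-form run by $R$. We may therefore ignore the normalization to the unit ball.

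**Step 4.** *A prescribed orbit.*

Fix $\mu\in(0,1/2]$. We shall choose $L\ge1$ large and then $\eta_0>0$ small, both depending only on $p$ and $\mu$. Let $\mathcal I=\{2,\dots,N\}$ or $\mathcal I=\{2,3,\dots\}$. For $n\in\mathcal I$ take
$$0<\eta_n\le\eta_0,\qquad\sigma_n=L\eta_n^{s'-1},\qquad\hat\sigma_n\in\{0,\sigma_n\},$$
with $\eta_n\to0$ in the infinite case. Assume that
$$\sum_{n\in\mathcal I}\Gamma(\hat\sigma_n)\le1.\tag{3.4}$$
In the finite case also put $\hat\sigma_{N+1}=0$. Anticipating their roles in the run, define
$$\begin{gathered}t_2=2,\qquad t_{n+1}=t_n-\Gamma(\hat\sigma_n),\\ w_n=d(t_n)+\sigma_n\xi_n,\qquad\pi_n=d(t_n)+\hat\sigma_n\xi_n,\\ W_n=\{v:\langle v-\pi_n,\ell(\pi_n)\rangle\ge0\}.\end{gathered}$$
Let $\theta_n$ be the coefficient of $\xi_n$ in $Jw_n$. For any $\mu_n\in[\mu,1)$ and $0\le\delta_n\le\eta_n^{s'/q'}$, put
$$k_n=\mu_n\theta_n\xi_n-\eta_ng-\delta_nh,\qquad y_n=J^{-1}(Jw_n-k_n),\qquad y_1=x_1.$$
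Note that $\sigma_n^s=L^s\eta_n^{s'}$. We verify three facts.

(a) *We have $\|y_n\|\le\|w_n\|$. If $\mu_n=1/2$, then also $\langle y_n,k_n\rangle\ge0$.* By Lemma 2.5(3),
$$\|y_n\|^{p'}-\|w_n\|^{p'}\le(C-c\mu L^s)\eta_n^{s'}.$$
If $\mu_n=1/2$, Lemma 2.5(1) gives $\langle y_n,k_n\rangle\ge(cL^s-C)\eta_n^{s'}$. Choose $L$ large enough for both conclusions.

(b) *The set $W_n$ contains $\hat x$, and all $\pi_j$ and $w_j$ with $j\ge n$.* For $j>n$ and $v=\pi_j$ or $w_j$, (3.3) gives
$$\langle v-\pi_n,\ell(\pi_n)\rangle\ge t_n-t_j-\Gamma(\hat\sigma_n)\ge0.$$
For $j=n$ the pairing vanishes, since either $w_n=\pi_n$ or $\ell(\pi_n)_Q=0$. For $v=\hat x$ it is at least $(T_1+t_n)-T_1-\Gamma(\hat\sigma_n)\ge0$.

(c) *We have $y_n\notin W_{n+1}$.* For $n=1$ this follows from the strict monotonicity of $J$. For $n\in\mathcal I$, write $y=y_n$ and
$$y-\pi_{n+1}=(\bar y-d(t_n))+y_Gg+(t_n-t_{n+1})1_E+y_Hh+y_Q\xi_n-\hat\sigma_{n+1}\xi_{n+1}.$$
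Each of the last four terms has a non-positive pairing with $\ell(\pi_{n+1})$. Lemma 2.5 therefore gives
$$\langle y-\pi_{n+1},\ell(\pi_{n+1})\rangle\le CL^s\eta_n^{s'}-c\eta_n^{s'-1}<0$$
when $\eta_0$ is small.

The points $y_n$ are distinct, because for $n\geq2$ only $y_n$ has a non-zero $\xi_n$-coefficient. In the infinite case they converge to $d(t_\infty)=\lim\pi_n$, which lies in every $W_n$. Let $B$ be given by Lemma 2.4. Then $B\hat x=\hat x$.

Take $B_i=B$, $r_{n,i}=1$, $\alpha_n=\beta_n=0$ and $e_1=0$. Suppose that $x_1$ and $\hat x$ are zeros of every $A_i$, and that the resolvents $u_{n,i}$ at $w_n$, $n\in\mathcal I$, satisfy
$$\begin{aligned}&\textstyle\sum_ia_{n,i}Ju_{n,i}=Jy_n&&\text{for (1.2)},\\ &u_{n,i}=y_n\text{ for all }i,\ \ \mu_n=1/2&&\text{for (1.1)}.\end{aligned}\tag{3.5}$$
We claim that, for $n\in\mathcal I$, if the resolvents were evaluated at $w_j$ in the steps $2\le j<n$, then
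$$w_n\in U_n,\quad\text{and the projection of }x_1\text{ onto }U_n\text{ is }\pi_n.\tag{3.6}$$

In step $j$, the mapping $B$ contributes the cut $W_{j+1}$. The resolvents contribute no restriction for $j=1$. For $j\ge2$ their cut is
$$2\langle v,k_j\rangle\le\|w_j\|^2-\|y_j\|^2\ \text{ in (1.2)},\qquad\langle v,k_j\rangle\le\langle y_j,k_j\rangle\ \text{ in (1.1)}.$$
For $j<n$ we have $\langle\pi_n,k_j\rangle=\langle w_n,k_j\rangle=0$. By (a) and (b), $\pi_n,w_n\in U_n\subset W_n$. Lemma 2.1 proves (3.6).

Finally, $Bx_1\in W_2$, and $\langle\pi_2-x_1,\ell(\pi_2)\rangle\gtrsim1$ because $\|\pi_2-x_1\|\ge1$. Hence
$$\rho_{1,1}=\|x_1-Bx_1\|\gtrsim1.\tag{3.7}$$

**Step 5.** *Two operators with known resolvents.*

Let $\Lambda(t)=\min\{1,\max\{0,2t\}\}$. For $\eta>0$ define
$$A^{\eta,\delta}v=-\Lambda\big(\eta^{-1}\langle x_1-v,\eta g+\delta h\rangle\big)(\eta g+\delta h).$$
This operator is continuous and monotone, and it vanishes at $x_1$ and $\hat x$. Let
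$$Ju=Jw_n+\eta g+\delta h.\tag{3.8}$$
By Lemma 2.5(1),
$$\langle x_1-u,\eta g+\delta h\rangle\ge\eta-C\eta^{s'}-C|\delta|^{q'}\ge\eta/2,$$
provided that $\eta$ is small and $|\delta|^{q'}\le c_1\eta$ for a suitable $c_1=c_1(p)>0$. Then $Ju+A^{\eta,\delta}u=Jw_n$, so (3.8) gives the resolvent at $w_n$.

Next let $A^0$ be the gradient of the convex $C^1$ function
$$v\mapsto\frac1s\Big\|\Big(v-\int_Qv\Big)1_Q\Big\|^s.$$
It also vanishes at $x_1$ and $\hat x$. If $v$ is of type $n$ and $v_Q\ge0$, then $A^0v=v_Q^{s-1}\xi_n$. For $u=J^{-1}(Jw_n-\nu\theta_n\xi_n)$ with $\nu\in[0,1]$, Lemma 2.5 gives $u_Q^{s-1}\asymp(1-\nu)\theta_n$. By the intermediate value theorem, $u_Q^{s-1}=\nu\theta_n$ for some $\nu=\nu_n$, and then $\nu_n\asymp1-\nu_n$. The resolvent of $A^0$ at $w_n$ is thus given by
$$Ju=Jw_n-\nu_n\theta_n\xi_n,\qquad\nu_0\le\nu_n<1,\tag{3.9}$$
where $\nu_0\in(0,1/2]$ depends only on $p$.

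**Step 6.** *The lower bound for (1.2).*

For small $\eta$ let $\delta=(c_1\eta)^{1/q'}$, and take
$$A_1=A^{\eta,a_2\delta},\qquad A_2=A^{\eta,-a_1\delta},\qquad A_i=A^0\quad(i\ge3).$$
The $h$-components cancel in the average. By (3.8) and (3.9), condition (3.5) holds with
$$\eta_n=(a_1+a_2)\eta,\qquad\delta_n=0,\qquad\mu_n=(1-a_1-a_2)\nu_n,$$
and $\mu=(1-a_1-a_2)\nu_0$. Take $\hat\sigma_n=\sigma_n$. Since $\Gamma(\sigma_n)\asymp\eta^{s'm}$, condition (3.4) allows $N\asymp\eta^{-s'm}$. By (3.6) and induction, $x_n=w_n$ for $2\le n\le N$. For these $n$,
$$\rho_{n,1}\ge|(u_{n,1})_H|\asymp\delta^{q'-1}\asymp\eta^{1/q}.$$
Let $\eta$ be a sufficiently large fixed multiple of $\varepsilon^q$. Together with (3.7), this gives $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-qs'm}$.

**Step 7.** *The lower bound for (1.1).*

Take $\eta_n=\eta$, $\delta_n=\eta^{s'/q'}$, $\mu_n=\mu=1/2$, $\hat\sigma_n=\sigma_n$, and again $N\asymp\eta^{-s'm}$. Let every $A_i$ be the subdifferential of
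$$\psi(v)=\max\{0,\langle v,k_2\rangle,\dots,\langle v,k_N\rangle\}.$$
Since $\psi(x_1)=\psi(\hat x)=0$, both points are zeros of $A_i$. By (a), $\langle y_n,k_n\rangle\ge0$. For $j\ne n$ we have $\langle y_n,k_n-k_j\rangle=\frac12\theta_n(y_n)_Q\ge0$. Thus $k_n\in\partial\psi(y_n)$, which gives (3.5). Consequently $x_n=w_n$ and
$$\rho_{n,1}\ge(y_n)_H\asymp\eta^{s'/q}\qquad(2\le n\le N).$$
Taking $\eta^{s'}$ to be a large fixed multiple of $\varepsilon^q$, and using (3.7), gives $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-qm}$. □

**Theorem 3.2** *Let $X=L^p[0,1]$ and $\gamma=\max\{p,2/(p-1)\}$. Fix weights as in $(C_2)$ and non-negative null sequences $\lambda_n,\tau_n$. Every run of (1.2) with these weights and tolerances, and with $\|e_n\|\le\tau_n$, converges to a point of $F$ if and only if*
$$\sum_n\big(a_{n,i}^\gamma-C\lambda_n-C\tau_n^q\big)_+=\infty\quad\text{for all }i\in\mathbb N,\ C>0.\tag{3.10}$$
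*The limit is then $P_Fx_1$. For the $P$-form the necessary and sufficient condition is $\sum_na_{n,i}^\gamma=\infty$ for all $i$. For the $\Pi$-form it is $\sum_na_{n,i}^{s'}=\infty$ for all $i$.*

*Proof* Note that $\gamma=s'q/s=q(s'-1)$.

**Step 1.** *Sufficiency.*

We first argue in any $X$. By (3.2) and Lemma 2.2, $y_n\to\omega$ and $y_n-B_iy_n\to0$, so $B_i\omega=\omega$. Suppose that $\liminf_n\phi(w_n,u_{n,i})=0$. Along a subsequence, $u_{n,i}\to\omega$ and
$$A_iu_{n,i}\ni r_{n,i}^{-1}(Jw_n-Ju_{n,i})\to0,$$
so $0\in A_i\omega$. Therefore
$$\omega\notin F\ \Longrightarrow\ a_{n,i}\lesssim S_n\ \text{ for some }i\text{ and all large }n.\tag{3.11}$$
In $L^p$, (3.1) and (3.2) then give $a_{n,i}^{s'm}\le C(D_{n+1}-D_n+\lambda_n+\tau_n^q)$ for large $n$. Since $D_n$ is non-decreasing and bounded, this contradicts the stated condition in each case.

**Step 2.** *Necessity.*

Suppose that (3.10) fails for some $C$ and, say, $i=1$. Then $a_{n,1}\to0$, so $\bar a=\sup_na_{n,1}<1$. Take $A_1=A^{\eta,0}$ and $A_i=A^0$ for $i\ge2$. Condition (3.5) holds on $\mathcal I=\{2,3,\dots\}$ with
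$$\eta_n=\eta a_{n,1},\qquad\delta_n=0,\qquad\mu_n=(1-a_{n,1})\nu_n,\qquad\mu=(1-\bar a)\nu_0.$$
Here $\sigma_n^q=L^q\eta^\gamma a_{n,1}^\gamma$. We split the indices into three classes and choose one small $\eta$ that serves for all of them.

- If $a_{n,1}^\gamma\le4C\lambda_n$, put $\hat\sigma_n=0$, $x_n=w_n$ and $e_n=0$. By convexity and (3.3),
$$\|w_n-x_1\|^2-\|\pi_n-x_1\|^2\le2\langle w_n-\pi_n,\ell(w_n)\rangle\le2\Gamma(\sigma_n)\le\lambda_n.$$
- Otherwise, if $a_{n,1}^\gamma\le4C\tau_n^q$, put $\hat\sigma_n=0$, $x_n=\pi_n$ and $e_n=\sigma_n\xi_n$. Then $\|e_n\|\le\tau_n$.
- For the remaining indices put $\hat\sigma_n=\sigma_n$, $x_n=\pi_n=w_n$ and $e_n=0$. Here $a_{n,1}^\gamma$ is at most twice the corresponding term of (3.10), so (3.4) holds.

By (3.6), this defines a run. It converges to $d(t_\infty)$, and $A_1d(t_\infty)=-\eta g\ne0$.

For the $P$- and $\Pi$-forms, put every index in the third class and use $\Gamma(\sigma_n)\asymp(\eta a_{n,1})^{s'm}$. □

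**Theorem 3.3** *For weights as in $(C_2)$, the following are equivalent.*

1. *In every uniformly convex and uniformly smooth space, every run of (1.2) converges to a point of $F$.*
2. *In every equivalent uniformly convex and uniformly smooth norm on $L^2[0,1]$, every run of the $P$-form of (1.2) converges to a point of $F$.*
3. *$\limsup_na_{n,i}>0$ for every $i$.*

*Proof* By (3.2) and (3.11), (3) implies (1), and (1) clearly implies (2). Suppose that (3) fails, say $a_{n,1}\to0$. Take the operators from Step 2 of Theorem 3.2, with $p=2$ and $T=3$. Put $\hat\sigma_n=\sigma_n=L\eta a_{n,1}$, with $\eta$ so small that also $\sigma_n\le1/12$. We change the norm so that (3.4) holds.

**Step 1.** *The norm.*

On $[0,1/12]$ put
$$\chi(\zeta)=\zeta\inf_{n\ge2}\big(2^{-n}+(\zeta-\sigma_n)_+\big).$$
Put $\chi(\zeta)=\zeta$ for $\zeta\ge1/6$, and interpolate linearly in between. Because $\sigma_n\to0$, the infimum is positive for $\zeta>0$. Thus $\chi$ is continuous and strictly increasing, with $\chi(0)=0$ and $\sum_n3\chi(\sigma_n)\le1$.

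Let $\Phi>0$ solve $\Phi'/\Phi=\chi/(1+\zeta\chi)$, normalized so that $\Phi(\zeta)=\sqrt{1+\zeta^2}$ for $\zeta\ge1/6$. Define $M(a,b)=|a|\Phi(|b/a|)$ and $M(0,b)=|b|$. This function is $C^1$ away from the origin, and
$$\partial_2M(1,\zeta)/\partial_1M(1,\zeta)=\chi(\zeta).$$
The normal to its level curve therefore turns strictly monotonically. Hence $M$ is a smooth, strictly convex, absolute norm on $\mathbb R^2$. Set
$$\|v\|_M=M\big(\|v1_{\Omega\setminus Q}\|_2,\|v1_Q\|_2\big).$$
The sum of two uniformly convex spaces with respect to a strictly convex absolute norm is uniformly convex [10]. Applied to this space and its dual, that result shows that $\|\cdot\|_M$ is uniformly convex and uniformly smooth.

**Step 2.** *The orbit.*

For $v=d(t)+\sigma\xi_n$, write $v-x_1=v^\circ+\sigma\xi_n$, where $v^\circ=(t-3)1_E-g$ and $1\le\|v^\circ\|_2\le3$. In the new norm, $J(v-x_1)$ is a positive multiple of
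$$\ell(v)=v^\circ+\|v^\circ\|_2\,\chi(\sigma/\|v^\circ\|_2)\,\xi_n.$$
This functional satisfies (3.3) with $\Gamma=3\chi$ and with the other constants independent of $\chi$. Define $t_n$ and $W_n$ with this $\Gamma$ and $\ell$. Then (3.4) holds.

Each of the points $x_1,w_n,u_{n,i},y_n$, computed as in $L^2$, has norm at least $1$ on $Q$ and less than $6$ off $Q$. The two norms agree near these points, so $J$ is still the identity at them. The resolvent equations, (3.5) and fact (a) are therefore unchanged. Facts (b) and (c) follow from (3.3) as before.

Apply Lemma 2.4 in the new norm. Then (3.6) gives $x_n=w_n\to d(t_\infty)\notin A_1^{-1}0$, so (2) fails. □

**Corollary 3.4** *In $L^p[0,1]$, let $a_{n,1}=(n+1)^{-\kappa}$ with $\kappa>0$, and $a_{n,i}=2^{1-i}(1-a_{n,1})$ for $i\ge2$. Every run of (1.2) converges to a point of $F$*

1. *in the $\Pi$-form, if and only if $\kappa\le1/s'$;*
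2. *in the $P$-form, if and only if $\kappa\le1/\gamma$;*
3. *with $\lambda_n=1/n$ and $\|e_n\|\le1/n$, if and only if $\kappa<1/\gamma$.*

*Proof* Substitute these sequences into Theorem 3.2. □

Since $s'<\gamma$ for $p\ne2$, replacing $\Pi$ by $P$ can destroy convergence to $F$ in every such $L^p$.

**Remark 3.5** Theorems 3.1–3.4 of [1] assume only $(C_2)$ for the weights, and each covers the $P$-form of (1.2). By Corollary 3.4 they fail as stated, already in $L^2$ and with all operators single-valued and continuous. The gap is in Step 7 of the proof of [1, Theorem 3.1], where a weighted sum tending to zero is taken to force each unweighted term to zero. That inference is valid for constant weights. Theorem 3.3 gives the weakest condition on the weights that repairs [1, Theorem 3.1].

**Remark 3.6** Two cuts per step can attain the smallest exponent in Table 1, if the inequalities are averaged instead of the points. This is the familiar surrogate-cut idea; compare [12]. With $u_{n,i}$ as in (1.1), set $x_{n+1}=\Pi_{U_{n+1}}x_1$, where
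$$U_{n+1}=\Big\{v\in U_n:\sum_ia_{n,i}\phi(v,u_{n,i})\le\phi(v,x_n),\ \ \sum_ib_i\phi(v,B_ix_n)\le\phi(v,x_n)\Big\}.$$
Both inequalities are affine in $v$ and hold on $F$. As in Step 1 of Theorem 3.1, $x_n\to\omega$ and $\sum_n\phi(x_{n+1},x_n)\le\phi(\hat x,x_1)$ for $\hat x\in F$. Taking $v=x_{n+1}$ gives
$$\sum_n\big[a_{n,i}\phi(x_{n+1},u_{n,i})+b_i\phi(x_{n+1},B_ix_n)\big]\le2\phi(\hat x,x_1).$$

Suppose that $\sum_na_{n,i}=\infty$ for every $i$, which is the classical condition of Aharoni and Censor [11]. Then $B_ix_n\to\omega$, and for each $i$ a subsequence of $u_{n,i}$ tends to $\omega$. Hence $\omega=\Pi_Fx_1$, in every $X$. In the setting of Theorem 3.1, Lemma 2.3 gives
$$\sum_n\big(\|x_n-u_{n,i}\|+\|x_n-B_ix_n\|\big)^q\lesssim1\qquad(i\le i_0).$$
For $p\ge2$ this scheme therefore needs $O(\varepsilon^{-p})$ steps, whereas the $P$-form of (1.2) needs order $\varepsilon^{-p^2}$ in the worst case.
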